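# The evaluation cost of fixed points of averages and compositions of nonexpansive mappings in $L^p$ spaces and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be built from finitely many mappings by compositions and convex combinations. We ask how many evaluations of the individual mappings are needed to approximate a fixed point of $T$. For mappings defined on a whole space $L^p$, $1<p<\infty$, we construct a deterministic nonlinear row-action algorithm. For $q$-contractions it converges with factor $q^{1-o(1)}$ per single evaluation as $q\to1$, with $p$ and the formula for $T$ fixed. For nonexpansive mappings it reaches residual $\delta$ after $(36D+o(1))R/\delta$ evaluations and converges strongly. Here $R$ is the distance to the fixed point set and $D$ is the mean depth of the formula, which equals $1$ for every average. In $\ell^p$ the first bound is asymptotically exact, and the second is optimal up to an absolute factor, among deterministic methods, even parallel ones. The result fails in $\ell^1$ and $\ell^\infty$. There we determine the exact optimal factor for an equally weighted average of $N$ contractions, also for randomized methods, and it is $q^{2/(N+1)+o(1)}$. Only evaluations of the mappings are counted as cost.

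**Keywords:** Nonexpansive mappings, minimum-norm fixed point, cyclic iteration method, simultaneous iteration method, oracle complexity.

**2020 MSC:** 47H09, 47J26, 65Y20, 90C25.

## 1. Introduction

Feasibility and inverse problems are often solved by combining simple nonexpansive mappings $T_1,\dots,T_N$ into one mapping and approximating a fixed point of it. In a Hilbert space, the iteration of Halpern [12] with anchor $0$ selects the fixed point of minimum norm. Bauschke [1] extended it to finite families. Tang and Zong [20] studied a relaxed cyclic method,
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big((1-t_n)T_{[n+1]}x_n\big),\tag{1.1}$$
where $[n]$ is $n$ modulo $N$, and a relaxed simultaneous method,
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\Big((1-t_n)\sum_{i=1}^N\lambda_i^{(n)}T_ix_n\Big).\tag{1.2}$$
They gave conditions for strong convergence to the minimum-norm common fixed point. They recommended the first structure for row-action computation and the second for parallel machines.

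A step of (1.1) evaluates one of the $T_i$, and a step of (1.2) evaluates all of them. This suggests a basic question: *can one evaluation per step achieve as much as a full simultaneous step?*

For a single mapping the cost is well understood. Residual $\|x-Tx\|\le\delta$ costs of order $R/\delta$ evaluations, where $R$ is the initial distance to the fixed points. See Lieder [14] and Park and Ryu [17] for Hilbert spaces, and [2, 9, 19] for normed spaces. Applied to $T=\frac1N\sum_iT_i$, these results give order $NR/\delta$.

Mokhtari, Gürbüzbalaban and Ribeiro [15] analysed, for gradient steps $T_i$, the cyclic iteration
$$x_{k+1}=\frac1N\sum_{i=0}^{N-1}T_{[k-i]}x_{k-i}.\tag{1.3}$$
Their basic estimate holds for contractions in any norm, and it saves a factor smaller than $2$. Randomized variance reduction saves more in Euclidean spaces; see Davis [10], Cai, Alacaoglu and Diakonikolas [5], and Zhou [25]. Those analyses depend on the inner product.

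We answer the question on the whole scale $\ell^p$, $1\le p\le\infty$, in the limit of weak contraction or high accuracy.

1. **For $1<p<\infty$ the answer is yes.** For $q$-contractions of $L^p$, a deterministic cyclic method converges to the fixed point of their average with factor $q^{1-o(1)}$ per evaluation as $q\to1$. With a suitable order, the same holds for every fixed formula made of compositions and convex combinations. For nonexpansive mappings the cost is at most $(36D+o(1))R/\delta$, where $D$ is the mean depth of the formula (Theorems 3.3 and 3.4).
2. **These bounds are optimal in $\ell^p$.** No deterministic method improves the factor $q$ or the order $DR/\delta$, even if a batch of parallel evaluations counts as one (Theorem 3.5).
3. **For $p=1$ and $p=\infty$ the answer is no.** For an equally weighted average of $q$-contractions, (1.3) has exactly the optimal convergence factor, even among adaptive randomized methods. For nonexpansive mappings, order $NR/\delta$ is necessary as $\delta\to0$ (Theorem 3.6).

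The main tool is a nonlinear rule that distributes a stream of vectors over several channels with almost no delay and almost no increase of norm. It rests on a special convex function of two variables. Deriving estimates and online algorithms from such functions follows Burkholder [4] and Foster, Rakhlin and Sridharan [11]. The order of evaluations is a rotor-type walk [13]. The lower bounds use the resisting oracles and randomly hidden chains of [6, 16, 23], with a tree in place of a chain when $p=1,\infty$.

Section 2 contains definitions and known results. Section 3 presents the algorithm and the lower bounds. Section 4 treats minimum-norm common fixed points and the multiple-set split feasibility problem, and Section 5 concludes.

## 2. Preliminaries

All spaces are real. Unless stated otherwise, $X=L^p(\mu)$ for an arbitrary measure $\mu$, with $1<p<\infty$, and $r=p/(p-1)$. This includes all Hilbert spaces. Put
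$$\beta=\begin{cases}p,&p\le2,\\[2pt] \dfrac{2p-2}{2p-3},&p\ge2,\end{cases}\qquad\theta=\frac2{1+\beta}.$$
Then $1<\beta\le2$, $\ 2/3\le\theta<1$ and $\theta\beta=2-\theta$.

For $x\ge0$ and $\lambda>0$ let $\psi(x,\lambda)=x^p/\lambda^{p-1}$. For $c>0$ we have
$$\psi(cx,c\lambda)=c\,\psi(x,\lambda),\qquad\psi(cx,c^r\lambda)=\psi(x,\lambda),\qquad\psi\Big(\sum_i x_i,\sum_i\lambda_i\Big)\le\sum_i\psi(x_i,\lambda_i).\tag{2.1}$$
The last relation is Hölder's inequality.

**Definition 2.1.** A *scheme* consists of vertices $0,1,\dots,m$, with $m\ge1$, and finitely many edges. Parallel edges are allowed. Edge $j$ leads from a vertex $j^-$ to a vertex $j^+>j^-$ and has a weight $w_j>0$. Every vertex $v<m$ has an outgoing edge, and $\sum_{j^+=v}w_j=1$ for every $v\ge1$. When each edge carries a mapping $T_j:X\to X$, the scheme defines $T:X\to X$ by
$$x_0=x,\qquad x_v=\sum_{j^+=v}w_jT_jx_{j^-},\qquad Tx=x_m.\tag{2.2}$$
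Some edges are designated as *free* and carry the identity. The others are *active*, and we assume there is at least one.

Define positive numbers by the backward recursion
$$\pi_m=1,\qquad f_j=w_j\pi_{j^+},\qquad\pi_v=\sum_{j^-=v}f_j\quad(v<m).$$
Thus $f_j$ is the probability that a path, drawn backwards from $m$ according to the weights, uses edge $j$. The *mean depth* of the scheme is $D=\sum_{j\text{ active}}f_j$. For example:

- a convex combination $\sum_i\lambda_iT_i$ has $D=1$;
- a composition $T_N\cdots T_1$ has $D=N$;
- for a string-averaging operator [7], $D$ is the weighted mean length of the strings.

**Lemma 2.2.** *We have $\pi_0=1$. If real numbers satisfy $a_v\le\sum_{j^+=v}w_j(a_{j^-}+b_j)$ for all $v\ge1$, then $a_m\le a_0+\sum_jf_jb_j$.*

*Proof.* Both $\sum_{v\ge1}\pi_v$ and $\sum_{v<m}\pi_v$ equal $\sum_jf_j$, so $\pi_0=\pi_m=1$. Multiply the assumed inequalities by $\pi_v$ and add them. The terms $\pi_va_v$ with $0<v<m$ cancel. □

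**Definition 2.3.** A *method* knows the space, the scheme, the Lipschitz constants and a starting point $u$. It learns about the mappings only through *evaluations*: it chooses an active edge $j$ and any $x\in X$, and receives $T_jx$. Its choices and its output $\hat x$ may depend on all earlier answers. Randomized methods, and all methods on $\ell^\infty$, are assumed measurable for the $\sigma$-algebra generated by the coordinates.

If all active edges carry $q$-contractions, $q<1$, then $T$ is a contraction, and we write $x^*$ for its fixed point. The *optimal factor* $\rho_X(q)$ of the scheme is the infimum of those $\rho$ with the following property. For some constant $C$ and every $n$, a deterministic method with at most $n$ evaluations guarantees $\|\hat x-x^*\|\le C\rho^n\|u-x^*\|$ for all such mappings.

We use three published results.

**Lemma 2.4** (Tijdeman [21]). *Let $w_1,\dots,w_N>0$ have sum $1$. There is a sequence $(i_k)_{k\ge1}$ in $\{1,\dots,N\}$ such that*
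$$c_j(k):=\#\{l\le k:i_l=j\}-w_jk$$
*satisfies $|c_j(k)|\le1$ for all $j$ and $k$.*

For equal weights the cyclic order has this property.

**Lemma 2.5** (Reich [18]). *Let $X$ be uniformly smooth, let $T:X\to X$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $u\in X$. As $s\downarrow0$, the solution of $y=(1-s)Ty+su$ converges strongly to a fixed point $Qu$ of $T$. In a Hilbert space, $Qu$ is the fixed point nearest to $u$.*

**Lemma 2.6** (Bruck [3]). *In a strictly convex Banach space, let $T_1,\dots,T_N$ be nonexpansive with a common fixed point, and let $\lambda_i>0$ have sum $1$. Then $\mathrm{Fix}(\sum_i\lambda_iT_i)=\bigcap_i\mathrm{Fix}(T_i)$.*

## 3. Main results

We first construct the distribution rule, then use it to build the iterative algorithms, and finally prove the lower bounds.

### 3.1. A nonlinear splitting rule

For real $x,y$ put
$$\varphi(x)=\frac{|x|^r}r,\qquad h(x,y)=\varphi(x)-\varphi(y),\qquad B(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).$$
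In the language of [22], the next lemma gives a control function for the delta-convex function $h$. The obvious choice $\varphi(x)+\varphi(y)$ is too large on the diagonal. What matters in (ii) is that $\beta>1$.

**Lemma 3.1.** *There are $b_0,C_1>0$, depending only on $p$, such that for every $b\in(0,b_0]$ there is a continuous, even, positively $r$-homogeneous function $g:\mathbb R^2\to\mathbb R$ satisfying:*

(i) *$g+h$ and $g-h$ are convex;*

(ii) *$b\,g(x,y)\le B(x,y)+C_1b^\beta\varphi(y)$ for all $x,y$.*

*Proof.* Constants $c,C,C'>0$ depend only on $r$. Put $\nu=\min\{1,r-1\}$ and $\bar r=\max\{2,r\}$, so that $\beta=\bar r/(\bar r-\nu)$. We use the coordinates $(y,d)$, where $d=x-y$. A double prime on a function of $(y,d)$ denotes its second derivative in a direction $(\xi,\zeta)$. Off the lines $y=0$ and $y+d=0$,
$$\frac{h''}{r-1}=|y+d|^{r-2}(\xi+\zeta)^2-|y|^{r-2}\xi^2.$$
Fix $L\ge2$ and let $g_1=L^{-1}(y^2+L^2d^2)^{r/2}$. Away from the origin,
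$$g_1''\ge c\,(y^2+L^2d^2)^{r/2-1}\,(L^{-1}\xi^2+L\zeta^2).\tag{3.1}$$

*Step 1. The region $|y|>L|d|$.* Here $|y+d|$ and $(y^2+L^2d^2)^{1/2}$ are comparable to $|y|$. By the mean value theorem, $\big||y+d|^{r-2}-|y|^{r-2}\big|\le C|y|^{r-2}/L$. Hence
$$|h''|\le C|y|^{r-2}\big(L^{-1}\xi^2+|\xi\zeta|+\zeta^2\big)\le Cg_1''.$$
If $r=2$, this bound holds everywhere, so we take $g=Cg_1$ and go to Step 4. Assume $r\ne2$ in Steps 2 and 3.

*Step 2. The region $|y|<L|d|$.* Put $u=y/d$ and $\tau=\xi-u\zeta$. Then
$$\frac{h''}{r-1}=|d|^{r-2}\big(A_0\tau^2+2A_1\tau\zeta+A_2\zeta^2\big),\qquad A_i=|u+1|^{r-2}(u+1)^i-|u|^{r-2}u^i.$$
We have $|A_i|\le C(1+|u|)^{r-3+i}$, for all $u$ when $i=1,2$ and for $|u|\ge2$ when $i=0$. Moreover $A_0$ is locally integrable, because $r>1$. Let $\kappa(u)=|A_0(u)|+(1+|u|)^{r-3}$. Estimating the mixed term by the arithmetic–geometric mean inequality gives
$$|h''|\le C|d|^{r-2}\big(\kappa(u)\tau^2+L^{r-1}\zeta^2\big).$$
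By (3.1), the term with $\zeta^2$ is at most $Cg_1''$.

To control the other term, put $Z=\int_{-L}^L\kappa$ and define
$$\mathfrak n(y,d)=L|d|+\frac1Z\int_{-L}^L|y-sd|\,\kappa(s)\,ds,\qquad g_2=ZL^{1-r}\mathfrak n^r.$$
The function $\mathfrak n$ is a norm with $L|d|\le\mathfrak n\le|y|+2L|d|$, so $g_2$ is convex. It is of class $C^1$ where $d\ne0$. For $|u|<L$ and $u\notin\{0,-1\}$ we have $\mathfrak n''=2\kappa(u)\tau^2/(Z|d|)$. Therefore
$$g_2''\ge rZL^{1-r}\mathfrak n^{r-1}\mathfrak n''\ge2r|d|^{r-2}\kappa(u)\tau^2.$$
Thus $|h''|\le C(g_1''+g_2'')$ in this region.

*Step 3. Convexity.* Let $g=C(g_1+g_2)$ with $C$ large. Off the five lines $y=0$, $y+d=0$, $y=\pm Ld$ and $d=0$, the functions $g\pm h$ are $C^2$ with nonnegative second derivatives. Away from the origin they are $C^1$ across the first four lines. Near a nonzero point of the fifth line, $Cg_1\pm h$ is convex by Step 1, and $g_2$ is convex.

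Hence $g\pm h$ is locally convex, and so convex, on every segment that misses the origin and lies in none of these lines. Continuity gives (i).

*Step 4. Size.* We have $Z\le C$ for $r<2$ and $Z\le CL^{r-2}$ for $r>2$. So in all cases
$$g\le CL^{-\nu}\big(|y|^r+L^r|d|^r\big).$$
Taylor's formula gives
$$B=(r-1)d^2\int_0^1(1-s)|y+sd|^{r-2}\,ds\ge c\,d^2(|y|+|d|)^{r-2}.$$
If $|y|\le L|d|$, then $B\ge cL^{r-\bar r}|d|^r$, and hence $g\le C'L^{\bar r-\nu}B$. If $|y|\ge L|d|$, then $g\le CL^{-\nu}\varphi(y)$.

Choose $L$ by $C'L^{\bar r-\nu}=1/b$. Then $L\ge2$ for small $b$, and $bL^{-\nu}$ is a constant multiple of $b^\beta$. This proves (ii). □

The functions $g\pm h$ are convex, even and zero at the origin, so $|h|\le g$.

**The splitter.** Fix weights $w_1,\dots,w_N$ and a sequence $(i_k)$ as in Lemma 2.4, and put $M=1/\min_jw_j$. Let $a>0$ be so small that $b=2Ma$ satisfies $b\le b_0$ and $C_1b^\beta\le1/2$. Take $g$ from Lemma 3.1.

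For $Y=(Y_1,\dots,Y_N)\in(L^r)^N$ and $e\in X^N$ write
$$\bar Y=\sum_jw_jY_j,\qquad[Y,e]=\sum_jw_j\int Y_je_j\,d\mu,\qquad\Phi(Y_j)=\int\varphi(Y_j)\,d\mu.$$
Define
$$\Psi_k(Y)=\sum_{j=1}^N\int\Big(g(Y_j,\bar Y)-c_j(k)\,h(Y_j,\bar Y)\Big)d\mu.$$
Since $|c_j(k)|\le1$, the function $\Psi_k$ is convex, continuous and nonnegative. It is positively $r$-homogeneous. From $c_j(k)-c_j(k-1)=\mathbf 1_{\{j=i_k\}}-w_j$ we obtain
$$H_k(Y):=\Psi_k(Y)+\Phi(Y_{i_k})=\Psi_{k-1}(Y)+\sum_jw_j\Phi(Y_j).\tag{3.2}$$
In particular $H_k$ is strictly convex and coercive.

The splitter receives vectors $d_1,d_2,\dots\in X$. After receiving $d_k$ it sends a vector $s_k$ into channel $i_k$. Its state is
$$e_j(k)=\sum_{l\le k}d_l-\frac1{w_j}\sum_{l\le k,\ i_l=j}s_l,\qquad j=1,\dots,N.\tag{3.3}$$
Thus $e(k)=0$ means that every channel has received exactly its share of the total input. To compute $s_k$, put $\hat e_j=e_j(k-1)+d_k$, let $Y$ be the unique maximizer of $[\,\cdot\,,\hat e]-H_k$, and set
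$$s_k=\operatorname{sign}(Y_{i_k})\,|Y_{i_k}|^{r-1}.\tag{3.4}$$

**Lemma 3.2.** *Let $\eta\ge2C_1(2Ma)^\beta$, and let $\lambda_1,\dots,\lambda_n>0$ satisfy $\lambda_{k-1}\le(1+a)\lambda_k$. Then for all inputs,*
$$\sum_{k=1}^n\psi(\|s_k\|,\lambda_k)+\psi\Big(\sum_jw_j\|e_j(n)\|,\frac{\lambda_n}a\Big)\le\sum_{k=1}^n\psi\big(\|d_k\|,e^{-\eta}\lambda_k\big).$$

*Proof.* Pointwise, $\sum_jw_jB(Y_j,\bar Y)=\sum_jw_j\varphi(Y_j)-\varphi(\bar Y)$. Also $1-C_1b^\beta\ge e^{-\eta}$. Hence $|h|\le g$ and Lemma 3.1(ii) give, for every $k$,
$$a\Psi_k(Y)\le b\sum_jw_j\int g(Y_j,\bar Y)\,d\mu\le\sum_jw_j\Phi(Y_j)-e^{-\eta}\Phi(\bar Y).\tag{3.5}$$

A star denotes the convex conjugate for the pairing $[\cdot,\cdot]$. If $F$ is positively $r$-homogeneous, then $(\lambda F)^*=\lambda^{1-p}F^*$.

Let $Y$ be the maximizer at step $k$. By (3.4), $s_k$ is the derivative of $\Phi$ at $Y_{i_k}$. By (3.3),
$$[Y',e(k)]=[Y',\hat e]-\int Y'_{i_k}s_k\,d\mu\qquad\text{for all }Y'.$$
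Since $\hat e$ is a subgradient of $H_k$ at $Y$, the sum rule shows that $e(k)$ is a subgradient of $\Psi_k$ at $Y$. The corresponding Fenchel equalities give
$$\Psi_k^*(e(k))+\tfrac1p\|s_k\|^p=H_k^*(\hat e).$$

Put $\lambda_0=\lambda_1$. By (3.2) and (3.5),
$$\lambda_kH_k(Y')\ge\lambda_{k-1}\Psi_{k-1}(Y')+e^{-\eta}\lambda_k\Phi(\bar Y').$$
Since $[Y',\hat e]=[Y',e(k-1)]+\int\bar Y'd_k\,d\mu$, taking conjugates yields
$$\lambda_k^{1-p}\Psi_k^*(e(k))+\tfrac1p\psi(\|s_k\|,\lambda_k)\le\lambda_{k-1}^{1-p}\Psi_{k-1}^*(e(k-1))+\tfrac1p\psi(\|d_k\|,e^{-\eta}\lambda_k).$$
Add these inequalities, and note that $\Psi_0^*(e(0))=\Psi_0^*(0)=0$. Finally, (3.5) gives $\Psi_n\le a^{-1}\sum_jw_j\Phi(Y_j)$, so
$$p\,\Psi_n^*(e)\ge a^{p-1}\sum_jw_j\|e_j\|^p\ge a^{p-1}\Big(\sum_jw_j\|e_j\|\Big)^p.$$
The assertion follows. □

### 3.2. Relaxed row-action iterative algorithms

Let a scheme be given. At each vertex $v<m$ place a splitter with parameter $a$. Its channels are the edges leaving $v$, with weights $f_j/\pi_v$. Let $\alpha_1,\dots,\alpha_n\in(0,1]$ be relaxation factors.

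**Algorithm.** Compute (2.2) once from $x_0=u$. For every edge store $z_j=x_{j^-}$ and $T_jz_j$. Put $P_0=Tu-u$. For $k=1,\dots,n$ perform the following *round*.

1. Replace $x_0$ by $x_0+\alpha_kP_{k-1}$, and pass the vector $\alpha_kP_{k-1}$ to vertex $0$.
2. When a vertex $v<m$ receives a vector, its splitter returns an edge $j$ and a vector $s$. Set $z_j^{\rm new}=z_j+s/f_j$, evaluate $T_jz_j^{\rm new}$, and pass $f_j(T_jz_j^{\rm new}-T_jz_j)$ to vertex $j^+$. Store the new point and value.
3. Call the vector that arrives at vertex $m$ by the name $P_k$.

The output $\hat x$ is the final value of $x_0$.

Each round follows a single path, and the paths do not depend on the mappings. For $T=\frac1N\sum_iT_i$, round $k$ consists of one evaluation of $T_{[k]}$.

**Theorem 3.3.** *Let $X=L^p(\mu)$, $1<p<\infty$, and let a scheme be given. There are $t_*,C>0$, depending only on $p$ and the scheme, with the following property. Suppose that each $T_j:X\to X$ is $e^{-t_j}$-Lipschitz, where $t_j\ge0$, and that*
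$$t:=\sum_jf_jt_j\in(0,t_*].$$
*For every $\ell\ge1$ the parameters of the algorithm can be chosen, depending only on $p$, the scheme, $t$ and $\ell$, so that*
$$\|\hat x-T\hat x\|\le e^{-\ell}\|u-Tu\|\qquad\text{for all }u\in X,$$
*and each $T_j$ is evaluated at most $f_j\ell/t+Ct^{-\theta}\big(\ell+\log(1/t)\big)$ times.*

*Proof.* All constants depend only on $p$ and the scheme, and $t_*$ is taken small enough.

*Step 1. Frequencies.* In the first $k$ rounds, vertex $v$ is visited $\pi_vk+O(1)$ times and edge $j$ is used $f_jk+O(1)$ times. This follows by induction on $v$ from Lemma 2.4 and the identity $\sum_{j^+=v}f_j=\pi_v$. Hence there is a constant $G$ such that every vertex is visited in any $G$ consecutive rounds.

*Step 2. Parameters.* Put $\varepsilon=t^\theta$ and $n=n_1+n_2$, where $n_1$ and $n_2$ are chosen in Step 5. Let $\alpha_k=1$ for $k\le n_1$ and $\alpha_k=1-\varepsilon$ for $k>n_1$.

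For the analysis, attach a positive *label* to the travelling vector. The label of $P_0$ is $1$. It is multiplied by $\alpha_k$ at the start of round $k$, by $e^\eta$ in each splitter, and by $e^{-rt_j}$ along edge $j$. Here $\eta>0$ is fixed below. Let $\mu_k$ be the label of $P_k$.

Since $t_j\le t/f_j\le\varepsilon/f_j$, during $G+1$ consecutive rounds the label falls by at most the factor
$$(1-\varepsilon)^{-(G+1)}\exp\Big((G+1)r\sum_jt_j\Big)\le1+C_2\varepsilon.$$
The constant $C_2$ does not depend on $\eta$. Take $a=C_2\varepsilon$, and then take the smallest $\eta$ allowed by Lemma 3.2 at all vertices. Thus
$$\eta=O(\varepsilon^\beta)=O(t^{2-\theta}).\tag{3.6}$$
At each vertex, the labels of the successive outgoing vectors satisfy the hypothesis of Lemma 3.2. The last such label at $v$, which we call $\lambda^v$, satisfies $\lambda^v\le(1+a)\mu_n$.

*Step 3. The residual.* At the end, put $x_v=\sum_{j^+=v}w_jT_jz_j$ for $v\ge1$. The vectors received by any vertex $v$ add up to $\pi_v$ times the total change of $x_v$. Initially $z_j=x_{j^-}$. Hence the final state (3.3) of the splitter at $v$ has components $e_j=\pi_v(x_v-z_j)$, and its weighted norm is
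$$E_v:=\sum_{j^-=v}\frac{f_j}{\pi_v}\|e_j\|=\sum_{j^-=v}f_j\|x_v-z_j\|.$$
Let $\tilde x_v$ be the exact values (2.2) for the input $\hat x=x_0$. Then
$$\|x_v-\tilde x_v\|\le\sum_{j^+=v}w_j\big(\|x_{j^-}-\tilde x_{j^-}\|+\|z_j-x_{j^-}\|\big).$$
Lemma 2.2 gives $\|x_m-T\hat x\|\le\sum_{v<m}E_v$. Also,
$$x_m-x_0=\sum_{k=0}^nP_k-\sum_{k=1}^n\alpha_kP_{k-1}=P_n+\varepsilon\sum_{k=n_1+1}^nP_{k-1}.$$
Consequently
$$\|\hat x-T\hat x\|\le\|P_n\|+\sum_{k=n_1+1}^n\varepsilon\|P_{k-1}\|+\sum_{v<m}E_v.\tag{3.7}$$

*Step 4. Summation.* Assign to each travelling vector the value $\psi(\text{norm},\text{label})$. Along edge $j$ the norm is multiplied by at most $e^{-t_j}$, so by (2.1) the value does not increase. At the start of round $k$, the value of $P_{k-1}$ is divided in the proportions $\alpha_k$ and $1-\alpha_k$, and only the first part enters vertex $0$. Add the inequalities of Lemma 3.2 over all vertices $v<m$. The intermediate values cancel, leaving
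$$\psi(\|P_n\|,\mu_n)+\sum_{k=n_1+1}^n\psi(\varepsilon\|P_{k-1}\|,\varepsilon\mu_{k-1})+\sum_{v<m}\psi(E_v,\lambda^v/a)\le\|P_0\|^p.$$
By (2.1) and (3.7),
$$\|\hat x-T\hat x\|\le\Lambda^{1/r}\|P_0\|,\qquad\Lambda=\mu_n+\varepsilon\sum_{k=n_1+1}^n\mu_{k-1}+\frac1a\sum_{v<m}\lambda^v.$$

*Step 5. The size of $\Lambda$.* A round passes through at most $m$ splitters. By Step 1,
$$\mu_{n_1}\le\exp\big(-(rt-m\eta)n_1+O(t)\big).$$
For $k>n_1$ we have $\mu_k\le(1-\varepsilon)e^{m\eta}\mu_{k-1}\le(1-\varepsilon')\mu_{k-1}$, where $\varepsilon'=\varepsilon-2m\eta$. By (3.6), $\varepsilon/\varepsilon'=1+O(t^{1-\theta})$. The middle term of $\Lambda$ is therefore at most $(1+O(t^{1-\theta}))\mu_{n_1}$.

Take $n_2=\lceil\log(1/t)/\varepsilon'\rceil$. Then $\mu_n\le t\mu_{n_1}$, and the other two terms of $\Lambda$ are $O(\mu_n/\varepsilon)=O(t^{1-\theta})\mu_{n_1}$. So for some constant $C_3$,
$$\Lambda\le\exp\big(-(rt-m\eta)n_1+C_3t^{1-\theta}\big).$$
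Choose
$$n_1=\Big\lceil\frac{r\ell+C_3t^{1-\theta}}{rt-m\eta}\Big\rceil=\frac\ell t+O(\ell t^{-\theta}),$$
where we used (3.6) again. Then $\Lambda^{1/r}\le e^{-\ell}$. By Step 1, $T_j$ is evaluated $f_j(n_1+n_2)+O(1)$ times, which is the stated bound. □

We pass to nonexpansive mappings by following the path of Lemma 2.5.

**Theorem 3.4.** *Let $X=L^p(\mu)$, $1<p<\infty$. Let $T$ be defined by a scheme of nonexpansive mappings $T_j:X\to X$, with $\mathrm{Fix}(T)\ne\emptyset$, and let $u\in X$. For each integer $J\ge2$ there is a deterministic method whose output $v_J$ satisfies:*

(i) *$\|v_J-Tv_J\|\le4(1+e^{-1})\,2^{-J}\operatorname{dist}(u,\mathrm{Fix}(T))$;*

(ii) *$T_j$ is evaluated at most $(2\log5)f_j2^J+CJ2^{\theta J}$ times, where $C$ depends only on $p$ and the scheme;*

(iii) *$v_J\to Qu$ strongly as $J\to\infty$.*

*In particular, if $\operatorname{dist}(u,\mathrm{Fix}(T))\le R$ and $\delta\le R/2$, then residual $\delta$ costs at most*
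$$36\,D\,\frac R\delta+O\Big(\Big(\frac R\delta\Big)^\theta\log\frac R\delta\Big)$$
*evaluations.*

*Proof.* Put $s_i=2^{-i}$ and $F_i=(1-s_i)T+s_iu$, and let $y_i$ be the fixed point of $F_i$. For $i\ge1$, a scheme for $F_i$ is obtained by appending one edge that carries the known mapping $x\mapsto(1-s_i)x+s_iu$. The old numbers $f_j$ are unchanged, and $t=-\log(1-s_i)\ge s_i$.

By Theorem 3.3, the residual of $F_i$ can be multiplied by $e^{-\ell}$, $\ell\ge1$, with at most
$$f_j\ell\,2^i+O\big(2^{\theta i}(\ell+i)\big)\tag{3.8}$$
evaluations of $T_j$. For the finitely many $i$ with $t>t_*$, Picard iteration gives the same bound.

*Step 1. Continuation.* Let $u_0=u$. Obtain $u_{i+1}$ from $u_i$ by dividing the residual of $F_{i+1}$ by $5$. Fix any $\bar x\in\mathrm{Fix}(T)$ and put $R_0=\|u-\bar x\|$. Nonexpansiveness gives $\|y_i-\bar x\|\le R_0$. We claim that
$$\|u_i-F_iu_i\|\le s_iR_0.\tag{3.9}$$
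This is clear for $i=0$. If it holds for $i$, then $\|u_i-y_i\|\le R_0$, since $F_i$ is a $(1-s_i)$-contraction. Hence $\|u_i-\bar x\|\le2R_0$ and $\|Tu_i-u\|\le3R_0$. Therefore
$$\|u_i-F_{i+1}u_i\|\le s_iR_0+3s_{i+1}R_0=5s_{i+1}R_0,$$
and (3.9) follows for $i+1$. The same estimates give
$$\|u_J-Tu_J\|\le4\cdot2^{-J}\|u-\bar x\|,\qquad\|u_J-\bar x\|\le2\|u-\bar x\|.\tag{3.10}$$
By (3.8), computing $u_J$ costs no more than the amount in (ii).

*Step 2. A better anchor.* Let $I=\lfloor J/2\rfloor$. Compute $u_I$, and multiply its residual for $F_I$ by a further factor $e^{-I}$. This gives a point $u'$ with $\|u'-y_I\|\le e^{-I}R_0$, at total cost $O(J2^{J/2})$. Thus $\|u'-\bar x\|\le(1+e^{-1})R_0$, and by Lemma 2.5, $u'\to Qu$ as $J\to\infty$.

Let $v_J$ be the result of Step 1 with anchor $u'$ in place of $u$. Then (ii) holds because $\theta>1/2$. The first inequality in (3.10) gives (i). The second, with $\bar x=Qu$, gives (iii).

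For the last assertion, take the least $J$ with $4(1+e^{-1})2^{-J}R\le\delta$, and note that $16(1+e^{-1})\log5<36$. □

### 3.3. Lower bounds

In this subsection $u=0$. A *batch* is any finite set of evaluations performed simultaneously.

**Theorem 3.5.** *Let $X=\ell^p$, $1\le p<\infty$. Fix a scheme and a deterministic method that uses at most $n$ batches.*

(a) *For every $q\in(0,1)$ there are $q$-contractions for which $x^*\neq0$ and $\|\hat x-x^*\|\ge\frac12(1-q)q^n\|x^*\|$.*

(b) *For every $R>0$ there are nonexpansive mappings for which $T$ has a fixed point of norm at most $R$ and*
$$\|\hat x-T\hat x\|\ge\frac{DR}{2(n+m+1)}.$$

*Proof.* Put $L=n+m$, and let $\mathbf e_\gamma$ be the unit vectors. Every active edge carries the same $q$-Lipschitz mapping
$$Sx=c\,\mathbf e_{\gamma_0}+q\sum_{l=0}^{L-1}\big(x(\gamma_l)-\varepsilon\big)_+\mathbf e_{\gamma_{l+1}},$$
where $c,\varepsilon>0$ and $q\le1$.

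The distinct indices $\gamma_l$ are chosen during the run. When the points of batch $k$ are announced, choose $\gamma_{k-1}$ so that $x(\gamma_{k-1})\le\varepsilon$ for all points announced so far. This is possible because elements of $\ell^p$ tend to zero. The answers to batch $k$ then depend only on $\gamma_0,\dots,\gamma_{k-1}$. After the output is announced, choose $\gamma_n,\dots,\gamma_L$ in the same way, counting $\hat x$ among the announced points.

The fixed point $x^*$ of $S$ is also fixed by $T$. It is supported on the indices $\gamma_l$, it is nonnegative, and $cq^l-l\varepsilon\le x^*(\gamma_l)\le cq^l$.

(a) Take $c=1$ and $\varepsilon=q^n/(2n+2)$. Then $\|x^*\|\le1/(1-q)$ and $x^*(\gamma_n)-\hat x(\gamma_n)\ge q^n/2$.

(b) Take $q=1$, $c=R(L+1)^{-1/p}$ and $\varepsilon=c/(2L+2)$. Then $\|x^*\|\le R$. Let $x_v$ be the values (2.2) for the input $\hat x$. By induction, $x_v(\gamma_l)\le\varepsilon$ whenever $l\ge n+v$.

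Put $\sigma(x)=\sum_{l=0}^Lx(\gamma_l)$. If $x(\gamma_L)\le\varepsilon$, then
$$\sigma(Sx)\ge\sigma(x)+c-(L+1)\varepsilon=\sigma(x)+c/2.$$
Lemma 2.2, applied to $-\sigma(x_v)$, gives $\sigma(T\hat x-\hat x)\ge Dc/2$. Since $|\sigma(x)|\le(L+1)^{1-1/p}\|x\|$, assertion (b) follows. □

At the two ends of the scale the cost of an average grows linearly with $N$.

**Theorem 3.6.** *Let $X=\ell^1$ or $X=\ell^\infty$, and let $T=\frac1N\sum_{i=1}^NT_i$. For $q\in(0,1)$, let $\rho\in(0,1)$ be the solution of*
$$\frac qN\big(\rho^{-1}+\rho^{-2}+\dots+\rho^{-N}\big)=1.\tag{3.11}$$

(a) *For $q$-contractions, iteration (1.3) with $x_1=\dots=x_N=0$ satisfies $\|x_{n+1}-x^*\|\le\rho^{n+1-N}\|x^*\|$ after $n\ge N$ evaluations.*

(b) *For every randomized method with at most $n$ evaluations and every $\varepsilon>0$, there are $q$-contractions with $\|x^*\|\le1/(1-q)$ such that, with probability at least $1-\varepsilon$,*
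$$\|\hat x-x^*\|\ge\frac{\rho^{n+N}}{2(1-q)}.$$

(c) *For every such method and all $R,\varepsilon>0$, there are nonexpansive mappings whose average has a fixed point of norm at most $R$ such that, with probability at least $1-\varepsilon$,*
$$\|\hat x-T\hat x\|\ge\frac{(N+1)R}{22(n+N)}.$$

*Proof.* Part (a) is the estimate of [15]. It follows by induction from (3.11) and
$$\|x_{k+1}-x^*\|\le\frac qN\sum_{i=0}^{N-1}\|x_{k-i}-x^*\|.$$
We prove (b) in four steps, assuming as we may that exactly $n$ evaluations are made.

*Step 1. Counting subsequences.* For a finite word $\omega$ over $\{1,\dots,N\}$ put $a_\omega=(q/N)^{|\omega|}$. The sum over all words is $1/(1-q)$. For a word $v$, let $W(v)$ be the sum of $a_\omega$ over those $\omega$ that are not subsequences of $v$. We claim that
$$(1-q)W(v)\ge\rho^{|v|+N}.\tag{3.12}$$

Use induction on $|v|$. If the letter $i$ occurs in $v$, let $k_i$ be its first position. Give the absent letters distinct values $k_i\in\{|v|+1,\dots,|v|+N\}$. The words beginning with $i$ contribute at least $(q/N)\rho^{|v|-k_i+N}$ to $(1-q)W(v)$. For a letter that occurs, this is the induction hypothesis for the part of $v$ after position $k_i$. For an absent letter, the contribution equals $q/N$.

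The $k_i$ are distinct positive integers, so $\sum_i\rho^{-k_i}\ge N/q$ by (3.11). This proves (3.12).

Fix $L$ with $q^{L+1}\le\rho^{n+N}/2$. Let $\Omega$ be the set of words of length at most $L$, including the empty word $o$. For $K\subset\Omega$ put
$$K^i=K\cup\{o\}\cup\{\omega i:\omega\in K,\ |\omega|<L\}.$$
We construct $q$-contractions $T_i$ from independent random parameters $(\xi_\omega)_{\omega\in\Omega}$, with $\|x^*\|=\sum_{\omega\in\Omega}a_\omega$. We also construct truncations $T_i^K$ that depend only on $(\xi_\omega)_{\omega\in K^i}$. They will have the following property.

**(H)** Fix $K$, $x$ and $(\xi_\omega)_{\omega\in K}$. With probability at least $1-\varepsilon/(n+1)$ over the remaining parameters, $T_ix=T_i^Kx$ for all $i$, and $\|x-x^*\|\ge\sum_{\omega\in\Omega\setminus K}a_\omega$.

*Step 2. The space $\ell^1$.* Index the coordinates by $\Omega\times\mathbb N$, and let $x_\omega$ be the restriction of $x$ to $\{\omega\}\times\mathbb N$. Let $\xi_\omega$ be uniform on $\{1,\dots,M\}$, where $M\ge(n+1)|\Omega|/\varepsilon$. Let $b_\omega$ be the unit vector at $(\omega,\xi_\omega)$. Define
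$$m_\omega(x)=\big(a_\omega-\|x_\omega-a_\omega b_\omega\|\big)_+,\qquad T_ix=b_o+q\sum_{|\omega|<L}m_\omega(x)\,b_{\omega i}.$$
For $T_i^K$, restrict the sum to $\omega\in K$.

Since $\sum_\omega|m_\omega(x)-m_\omega(y)|\le\|x-y\|$, each $T_i$ is a $q$-contraction. The fixed point of the average is $x^*=\sum_\omega a_\omega b_\omega$.

Different values of $\xi_\omega$ give points $a_\omega b_\omega$ at mutual distance $2a_\omega$. Hence, for fixed $x$, at most one value makes $m_\omega(x)>0$. With probability at least $1-|\Omega|/M$, therefore, $m_\omega(x)=0$ for all $\omega\notin K$. This gives both assertions of (H).

*Step 3. The space $\ell^\infty$.* Let $\xi_\omega=(\xi_\omega(\gamma))_{\gamma\in\mathbb N}$ have independent entries, uniform on $\{-1,0,1\}$. Put $\Sigma=\{-1,0,1\}^\Omega$ and $\xi(\gamma)=(\xi_\omega(\gamma))_{\omega\in\Omega}\in\Sigma$. Almost surely every element of $\Sigma$ occurs for infinitely many $\gamma$.

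For $\sigma\in\Sigma$, let $(\Pi_Kx)(\sigma)$ be the upper limit of $x(\gamma)$ along those $\gamma$ for which $\xi_\omega(\gamma)=\sigma_\omega$ for all $\omega\in K$. Write $\Pi=\Pi_\Omega$. This mapping is nonexpansive for the supremum norms.

Define $S_i:\Sigma\to\Sigma$ by $(S_i\sigma)_\omega=\sigma_{\omega i}$ for $|\omega|<L$, and $(S_i\sigma)_\omega=0$ for $|\omega|=L$. Set
$$(T_ix)(\gamma)=\xi_o(\gamma)+q\,(\Pi x)\big(S_i\xi(\gamma)\big).$$
For $T_i^K$, use $\Pi_K$ in place of $\Pi$. Each $T_i$ is a $q$-contraction. Substitution shows that the fixed point of the average is $x^*(\gamma)=\sum_\omega a_\omega\xi_\omega(\gamma)$, and that $(\Pi x^*)(\sigma)=\sum_\omega a_\omega\sigma_\omega$.

Now fix $x$ and $(\xi_\omega)_{\omega\in K}$. For each $\sigma$, choose a sequence of indices realizing the upper limit $(\Pi_Kx)(\sigma)$. Almost surely infinitely many of them satisfy $\xi(\gamma)=\sigma$. Hence $\Pi x=\Pi_Kx$ almost surely, and so $T_ix=T_i^Kx$. Moreover $\Pi x$ does not depend on the coordinates $\sigma_\omega$ with $\omega\notin K$. Setting all of these equal to $1$, and then all equal to $-1$, gives
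$$\|x-x^*\|\ge\|\Pi x-\Pi x^*\|\ge\sum_{\omega\in\Omega\setminus K}a_\omega.$$
Thus (H) holds.

*Step 4. The run of the method.* Consider an auxiliary run with $K_0=\emptyset$. The $k$-th request $(i_k,x)$ is answered by $T_{i_k}^{K_{k-1}}x$, and then $K_k=(K_{k-1})^{i_k}$.

Condition on the random choices of the method and on the parameters in $K_{k-1}$. The $k$-th request is then determined, and the other parameters retain their original distribution. So (H) applies to each of the $n$ requests and to the output. With probability at least $1-\varepsilon$, the auxiliary run coincides with the true run and $\|\hat x-x^*\|\ge\sum_{\omega\in\Omega\setminus K_n}a_\omega$.

Every word in $K_n$ is a subsequence of $i_1\cdots i_n$. By (3.12), the last sum is at least
$$\frac{\rho^{n+N}-q^{L+1}}{1-q}\ge\frac{\rho^{n+N}}{2(1-q)}.$$
By Fubini's theorem, some fixed choice of the parameters has the required property. This proves (b).

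For (c), take $\rho=e^{-1/(n+N)}$ and define $q$ by (3.11). Then
$$\frac1q\ge1+\frac{N+1}{2(n+N)},\qquad\text{so}\qquad1-q\ge\frac{N+1}{4(n+N)}.$$
Rescale (b) so that the bound on $\|x^*\|$ becomes $R$. Then $\|\hat x-T\hat x\|\ge(1-q)\|\hat x-x^*\|\ge(1-q)R/(2e)$. Since $8e<22$, assertion (c) follows. □

**Corollary 3.7.** *For the equally weighted average of $N$ mappings,*
$$\lim_{q\uparrow1}\frac{\log q}{\log\rho_{\ell^p}(q)}=\begin{cases}1,&1<p<\infty,\\[2pt](N+1)/2,&p=1\text{ or }p=\infty.\end{cases}$$
*For $1<p<\infty$ the limit equals $1$ for every scheme.*

*Proof.* Let $1<p<\infty$. Apply Theorem 3.3 with $t_j=\log(1/q)$ on the active edges and $t_j=0$ on the free ones, so that $t=D\log(1/q)$. The total number of evaluations is at most
$$\frac\ell{\log(1/q)}\big(1+O(t^{1-\theta})\big)$$
plus a term independent of $\ell$. For a contraction, the residual and the distance to $x^*$ are comparable, so the upper limit is at most $1$. Theorem 3.5(a) gives $\rho_{\ell^p}(q)\ge q$.

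For $p=1,\infty$, Theorem 3.6 shows that $\rho_{\ell^p}(q)$ is the root of (3.11). Expanding (3.11) at $\rho=1$ gives the limit. □

**Remark 3.8.**

(1) The ratio in Corollary 3.7 measures how many evaluations do the work of one Picard step for a single $q$-contraction. It equals $N$ for Picard iteration of the average, and it tends to $(N+1)/2$ for (1.3).

(2) Theorems 3.3 and 3.4 do not require a common fixed point. In particular, they do not require the condition $\mathrm{Fix}(T_N\cdots T_1)=\bigcap_i\mathrm{Fix}(T_i)$ used for the cyclic method in [20].

(3) The algorithm stores a bounded number of vectors per edge, and (3.4) requires a convex problem to be solved at each step. That problem separates over the points of the measure space and does not involve the $T_j$. We do not bound this auxiliary work. The lower-order terms depend on $p$ and on the scheme, and we do not claim that $\theta$ is optimal.

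## 4. Applications

We first return to the problem addressed by (1.1) and (1.2).

**Theorem 4.1.** *Let $C\subset L^p(\mu)$, $1<p<\infty$, be the range of a known nonexpansive retraction $P$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive with a common fixed point, and let $R$ be the distance from $0$ to $\bigcap_i\mathrm{Fix}(T_i)$. Apply Theorem 3.4 with $u=0$ to $\frac1N\sum_iT_iP$. Then $v_J$ converges strongly to a common fixed point, and*
$$\Big\|v_J-\frac1N\sum_{i=1}^NT_iPv_J\Big\|\le6\cdot2^{-J}R.$$
*The mappings are visited cyclically within each application of Theorem 3.3, and the total number of evaluations is at most $(2\log5+o(1))2^J$. If $p=2$, the limit is the minimum-norm common fixed point.*

*Proof.* The mapping $T_iP$ is nonexpansive on $L^p(\mu)$, and $\mathrm{Fix}(T_iP)=\mathrm{Fix}(T_i)$. By Lemma 2.6, the fixed points of the average are exactly the common fixed points. Now use Theorem 3.4 with $D=1$, and Lemma 2.5. □

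For $p=2$, one may take any nonempty closed convex set $C$ and $P=P_C$. For every $p$, one may take an order interval or the nonnegative cone, with $P$ the pointwise truncation.

Next consider the multiple-set split feasibility problem of Censor et al. [8]. Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be closed convex subsets of Hilbert spaces, and let $A:H_1\to H_2$ be bounded, linear and nonzero. One seeks
$$x\in\bigcap_{i=1}^NC_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^MQ_j.\tag{4.1}$$
For $\beta_j>0$ and $0<\gamma<2/(\|A\|^2\sum_j\beta_j)$ define
$$T_i=P_{C_i}\Big(I-\gamma\sum_{j=1}^M\beta_jA^*(I-P_{Q_j})A\Big).$$
Xu [24] showed that these mappings are nonexpansive and that, when (4.1) is consistent, their common fixed points are its solutions. Theorem 4.1 with $C=H_1$ therefore gives the following.

**Theorem 4.2.** *Suppose that (4.1) is consistent, with minimum-norm solution $x^\dagger$. Then the points $v_J$ converge strongly to $x^\dagger$. The residual of $\frac1N\sum_iT_i$ at $v_J$ is at most $6\cdot2^{-J}\|x^\dagger\|$. Computing $v_J$ takes at most $(2\log5+o(1))2^J$ evaluations of the $T_i$ in total, each involving only one of the sets $C_i$.*

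The leading constant does not depend on $N$. We make no optimality claim for (4.1), because a method may exploit the special structure of projections.

## 5. Conclusions

In $L^p$ with $1<p<\infty$, and at high accuracy, the number of evaluations needed for a fixed formula of compositions and convex combinations is governed by its mean depth. In particular, a cyclic method can solve the averaged problem at the leading-order cost of a single mapping. In $\ell^p$, no deterministic parallel method needs fewer batches, up to an absolute factor. In $\ell^1$ and $\ell^\infty$, an equally weighted average of $N$ contractions costs asymptotically $(N+1)/2$ times as much as one contraction, even with randomization.

We have not determined whether the positive result holds in all uniformly convex and uniformly smooth spaces. We also do not know whether, for $p\ne2$, it can be achieved by a method that uses only linear combinations with prescribed coefficients.
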